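# Polynomial γ-Scaled Submartingales Need Doubly Exponential Degree for the Planar Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *γ-scaled submartingale* certifies a lower bound on a reachability probability, and template-based synthesis looks for one that is a polynomial at each program location. We determine the degree that this requires for the simple random walk on $\mathbb Z^2$, which returns to the origin almost surely. Over all scaling factors and all invariants, the least degree that certifies a return probability of $1-\varepsilon$ is
$$\exp\Bigl(\bigl(\tfrac{\pi^2}{8}+o(1)\bigr)\,e^{\pi/(2\varepsilon)}\Bigr)\qquad(\varepsilon\to0).$$
For $\varepsilon=0.1$ it exceeds $10^{400000}$. The cause is a sharp threshold: when $\gamma$ is too close to $1$ for the degree, only the trivial bound can be certified. We also find the optimal exponential dependence of the degree on $\gamma$ for nondeterministic probabilistic programs with $\pm1$ counter updates. Finally, truncating the planar walk lowers the required degree to $\exp(\Theta(1/\varepsilon))$.

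## 1 Introduction

Martingale-based verification of probabilistic programs is usually automated by *templates*. One attaches a linear or polynomial expression with unknown coefficients to each location, and a solver determines the coefficients [2,3]. How good a bound this yields depends on the template as well as on the proof rule.

For lower bounds on reachability probabilities, Takisaka, Oyabu, Urabe and Hasuo [19], building on [20], developed *γ-scaled submartingales* (γ-SclSubM). They proved soundness, implemented synthesis for linear templates, and outlined the polynomial case. There are two evident ways to improve the resulting bounds: move the scaling factor $\gamma$ towards $1$, and raise the degree. Both have theoretical support for systems without nondeterminism. With unrestricted functions, the bounds converge to the true probability as $\gamma\to1$ [10]. On bounded domains with uniformly absolutely continuous transitions, polynomials suffice for a closely related rule [21].

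We ask how far these two adjustments can go on an unbounded state space. Our main example is the planar random walk in Fig. 1, a standard test of proof rules for almost-sure termination (see e.g. [14,15]).

```
x := (0,0);
while true do
  x := x + u, with u uniform in {(1,0), (-1,0), (0,1), (0,-1)};
  refute (|x1| + |x2| < 1)
od
```
**Fig. 1.** The planar random walk. As in [19], `refute` marks the target.

**Table 1.** The degree $d$ that polynomial certificates require. Here $g=\ln(1/\gamma)$, and the asymptotics are for $\varepsilon\to0$ or $g\to0$.

| program | goal | $\ln d$ | where |
|---|---|---|---|
| planar walk | bound $\ge1-\varepsilon$, any $\gamma$ | $\sim\frac{\pi^2}{8}e^{\pi/(2\varepsilon)}$ | Thm. 4.3 |
| planar walk | a positive bound, or a near-optimal one, for given $\gamma$ | $\sim\pi^2/\sqrt{24g}$ | Thm. 4.2 |
| any counter program | a near-optimal bound for given $\gamma$ | $\le(\frac{\pi^2}{2}+o(1))/g$, optimal for the class | Thm. 5.1 |
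| truncated planar walk | bound $\ge1-\varepsilon$ | $\Theta(1/\varepsilon)$ | Thm. 6.2 |

Table 1 gives an overview. We make the following contributions.

- We determine the logarithm of the required degree for the planar walk, including its leading constant. Polynomial γ-SclSubMs certify every bound below $1$, but only with doubly exponential degree. The lower bound holds for every invariant and every synthesis algorithm.
- We show that the two adjustments conflict. On the planar walk, at any fixed degree, the best certified bound is exactly $0$ once $\gamma$ is close enough to $1$. We locate the threshold at which this happens.
- For counter programs we give a degree bound that does not depend on the number of locations, the guards or the nondeterminism. One-counter programs show that the constant in its exponent is optimal.
- We show that cutting the planar walk down to a finite region, as in guard strengthening [5], saves exactly one exponential.

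The lower bounds for γ-SclSubMs concern one polynomial per location of the given program. They do not cover transformations that split locations or add variables. The upper bounds assert that polynomials exist, and make no claim about a particular semidefinite relaxation.

In §2 we fix the setting, and in §3 we develop one tool for lower bounds and one for upper bounds. We apply them to the planar walk in §4 and to counter programs in §5. Truncation is treated in §6, earlier work in §7, and open questions in §8. Three analytic proofs are given in the appendix.

## 2 Preliminaries

We write $|x|$ for the Euclidean norm and $|x|_1$ for the $\ell^1$-norm. Degree means total degree.

### 2.1 Counter Programs and γ-Scaled Submartingales

We use the *probabilistic control flow graphs* (pCFGs) of [19]. A pCFG has $n$ real variables and a finite set $L$ of locations. A location either branches (probabilistically, nondeterministically, or according to guards) or performs one assignment. A *configuration* is a pair $(l,x)\in L\times\mathbb R^n$. We fix an initial configuration and a Borel *target* set $C$.

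An *invariant* is a Borel set of configurations that contains the initial one and is closed under successors. The *nexttime operations* $\overline{\mathbb X}\eta$ and $\underline{\mathbb X}\eta$ give the expected value of $\eta$ after one step. They maximize and minimize, respectively, over nondeterministic choices.

**Definition 2.1 (counter program).** A *counter program* is a pCFG whose initial valuation is $0$ and whose assignments all have the form $x_j:=x_j\pm1$. Its *lattice invariant* is $L\times\mathbb Z^n$, and its *trivial invariant* is $L\times\mathbb R^n$.

**Definition 2.2 (γ-SclSubM [19,20]).** Let $\gamma\in(0,1)$. An *upper γ-SclSubM* supported by an invariant $I$ is a Borel function $\eta\colon I\to[-\infty,1]$ with $\eta\le\gamma\,\overline{\mathbb X}\eta$ on $I\setminus C$. A *lower γ-SclSubM* uses $\underline{\mathbb X}$ instead. The *value* of $\eta$ is its value at the initial configuration. We call $\eta$ *polynomial of degree at most $d$* if each $\eta(l,\cdot)$ is the restriction of a real polynomial of degree at most $d$.

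The value of an upper (lower) γ-SclSubM is at most the supremum (infimum) over schedulers of the probability of reaching $C$ [19]. Without nondeterminism the two notions coincide. If $\eta$ is a γ-SclSubM, then so is $\max\{\eta,0\}$.

### 2.2 The Planar Random Walk

Let $U=\{(\pm1,0),(0,\pm1)\}$.

**Definition 2.3 (the pCFG $\Gamma_{\rm rw}$).** The initial configuration is $(l_P,0)$. The location $l_P$ moves to each $l_u$ ($u\in U$) with probability $1/4$. The location $l_u$ performs $x:=x+u$ and moves to $l_D$, which moves to $l_P$. The target is $\{(l_D,x):|x|_1<1\}$.

Every configuration in $L\times\mathbb Z^2$ is reachable, so every invariant contains the lattice invariant. One iteration takes three steps. We therefore put
$$\beta=\gamma^3=e^{-s^2}\quad(s>0),\qquad Pf(x)=\tfrac14\sum_{u\in U}f(x+u).$$

Let $(X_k)$ be the simple random walk on $\mathbb Z^2$, and let $T$ be its hitting time of $0$. Define
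$$G(x)=\sum_{k\ge0}\beta^k\Pr\nolimits_0[X_k=x],\qquad G_0=G(0),\qquad V(x)=\mathbb E_x[\beta^T]=G(x)/G_0 .$$
Then $V$ increases with $\gamma$, and $V-\beta PV=\mathbf 1_{\{0\}}/G_0$. By symmetry, $\beta V(u)=1-1/G_0$ for $u\in U$.

The strong Markov property gives $V(x+y)\ge V(x)V(y)$. Since $|x|_1\le|x|^2$ on $\mathbb Z^2$,
$$V(x)\ge(1-1/G_0)^{|x|^2}.\tag{1}$$

We have $G_0=\sum_k\binom{2k}{k}^2(\beta/4)^{2k}=\frac2\pi K(\beta)$, where $K$ is the complete elliptic integral of the first kind. The standard bounds on $K$ [17, §19.9] give
$$1\le\frac{\pi G_0}{\ln\bigl(16/(1-\beta^2)\bigr)}\le1+\frac{1-\beta^2}4,\qquad\text{so}\qquad G_0=\frac1\pi\ln\frac8{s^2}+o(1)\quad(s\to0).\tag{2}$$

**Lemma 2.4.**

1. Let $\eta$ be a γ-SclSubM for $\Gamma_{\rm rw}$ and $p=\eta(l_D,\cdot)$. Then $p\le\beta Pp$ on $\mathbb Z^2\setminus\{0\}$, and the value of $\eta$ is at most $\gamma^2Pp(0)$.
2. Let $S$ be $\mathbb Z^2$ or $\mathbb R^2$. Suppose that $p\colon S\to(-\infty,1]$ is Borel and satisfies $p\le\beta Pp$ wherever $|x|_1\ge1$. Then there is a γ-SclSubM of value $\gamma^2Pp(0)$ supported by $L\times S$. It is polynomial of degree at most $d$ if $p$ is.
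3. The largest value of a γ-SclSubM for $\Gamma_{\rm rw}$ is $v_\gamma=\gamma^2PV(0)=(1-1/G_0)/\gamma$.

*Proof.* For 1, compose the inequalities at $l_D$, $l_P$ and $l_u$. For 2, use $p$ at $l_D$, $\gamma p(\cdot+u)$ at $l_u$, and $\gamma^2Pp$ at $l_P$.

For 3, take $p$ as in 1 and let $M=\sup_{\mathbb Z^2}\max\{p-V,0\}\le1$. We have $p(0)\le V(0)$, and $p-V\le\beta M$ elsewhere, so $M=0$. The choice $p=V$ in 2 attains the bound. ∎

We also need the decay rate of $G$. The proof is in §A.1.

**Lemma 2.5.** If $0<\alpha\le\frac12$ and $s^2\le\alpha/2$, then $G(x)\ge\frac{\alpha}{20}\,e^{-2(1+\alpha)s|x|}$ for all $x\in\mathbb Z^2$.

## 3 Polynomials under Exponential Weights

### 3.1 Signed Measures with Vanishing Moments

Our lower bounds use a signed measure on the lattice that annihilates all polynomials of low degree. It is a Gaussian with checkerboard signs, plus an exponentially decaying correction.

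**Proposition 3.1.** Let $n\in\{1,2\}$, $d\in\mathbb N$, $0<a\le1$ and $\sigma,r>0$. Put
$$\tau=e^{a^2/(2\sigma^2)}\Bigl(2e^{-r^2/(2\sigma^2)}+10(d+1)\,e^{-\pi(\pi\sqrt n-r)/(2a)}\Bigr).$$
There is $\rho\colon\mathbb Z^n\to\mathbb R$ such that $\sum_x\rho(x)p(x)=0$ for every polynomial $p$ of degree at most $d$, and
$$\bigl|\rho(x)-(-1)^{|x|_1}e^{-\sigma^2|x|^2/2}\bigr|\le\tau e^{-a|x|}\qquad(x\in\mathbb Z^n).$$

The proof is in §A.2. It starts from a Gaussian centred at the frequency $(\pi,\dots,\pi)$. It then inserts a zero of order $d+1$ at every point of $2\pi\mathbb Z^n$, using a bounded holomorphic factor.

### 3.2 From Band-Limited Certificates to Polynomial Ones

For even $D$ let $H_D(t)=\sum_{j=0}^{D/2}t^{2j}/(2j)!$, a Taylor polynomial of $\cosh t$. The next lemma is proved in §A.3.

**Lemma 3.2.**

1. For all $t,y\in\mathbb R$, we have $H_D(t+y)\le e^{|y|}H_D(t)$ and $\frac12\bigl(H_D(t+y)+H_D(t-y)\bigr)\le\cosh(y)\,H_D(t)$.
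2. Let $\nu>0$ and $\Lambda=e^{\pi\nu/2}$, and let $N\ge2$ be an integer. There is a complex polynomial $Q$ of degree at most $N$ such that $|e^{i\nu t}-Q(t)|\le4\Lambda e^{-N/\Lambda}H_{500N}(t)$ for all $t\in\mathbb R$.

An approximation of a certificate need not be a certificate. The slack provided by scaling lets us repair it.

**Proposition 3.3.** Let $S'\subseteq S\subseteq L\times\mathbb R^n$, let $\mathbb X\colon\mathbb R^S\to\mathbb R^{S'}$ be monotone, and let $\beta\in(0,1)$. Write $\langle\cdot\rangle$ for the average over $\xi$ in a fixed cube $\Xi\subset\mathbb R^n$. Fix $\nu>0$, and put $\Lambda=e^{\pi\nu/2}$ and $W_D(l,x)=\langle H_D(\xi\cdot x/\nu)\rangle$. Suppose that $h\colon S\to\mathbb R$, $A\ge1$ and $0<\lambda<1/\beta$ satisfy:

- $h\le\beta\,\mathbb Xh$ on $S'$;
- $h(l,x)=\langle w_l(\xi)e^{i\xi\cdot x}\rangle$ on $S$, for measurable functions $w_l$ with $|w_l|\le A$;
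- $\mathbb X(h-cW_D)\ge\mathbb Xh-c\lambda W_D$ on $S'$, for all $c\ge0$ and all even $D$.

Then for every $\delta\in(0,\frac12]$ there are an even number
$$D=O\Bigl(\Lambda\ln\frac{A\Lambda}{\delta(1-\beta\lambda)}\Bigr)$$
and a function $\eta$, polynomial of degree at most $D$ at each location, such that $h-\delta W_D\le\eta\le h$ on $S$ and $\eta\le\beta\,\mathbb X\eta$ on $S'$. The implied constant is absolute.

*Proof.* Put $\zeta=\delta(1-\beta\lambda)/2$, $N=\lceil\Lambda\ln(4A\Lambda/\zeta)\rceil$ and $D=500N$. Take $Q$ from Lem. 3.2 and let $q(l,x)=\operatorname{Re}\langle w_l(\xi)Q(\xi\cdot x/\nu)\rangle$. Then $|q-h|\le\zeta W_D$ on $S$. So $\eta=q-(\delta-\zeta)W_D$ satisfies
$$h-\delta W_D\;\le\;\eta\;\le\;h-(\delta-2\zeta)W_D\;=\;h-\beta\lambda\delta W_D .$$
On $S'$ it follows that $\beta\,\mathbb X\eta\ge\beta\,\mathbb X(h-\delta W_D)\ge h-\beta\lambda\delta W_D\ge\eta$. ∎

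Note that $W_D(l,0)=1$.

## 4 Polynomial γ-SclSubMs for the Planar Random Walk

We begin with a criterion that makes every certificate of a given degree trivial.

**Proposition 4.1.** Let $0<\alpha\le\frac12$, $s^2\le\alpha/2$ and $a=2(1+\alpha)s\le1$. Let $\tau$ be as in Prop. 3.1, for $n=2$ and some $d,\sigma,r$. Suppose that
$$\frac{e^{-\sigma^2/2}}{1-1/G_0}+\Bigl(1+\frac{20G_0}{\alpha}\Bigr)\tau\le1.\tag{3}$$
Then, for this scaling factor and for every larger one, each polynomial γ-SclSubM for $\Gamma_{\rm rw}$ of degree at most $d$ has value at most $0$.

*Proof.* Take $\rho$ from Prop. 3.1. By (3), $\rho(0)\ge1-\tau>0$. For $x\ne0$, inequalities (1) and (3) and Lem. 2.5 give
$$\frac{\rho(x)}{V(x)}\le\Bigl(\frac{e^{-\sigma^2/2}}{1-1/G_0}\Bigr)^{|x|^2}+\frac{20G_0}{\alpha}\,\tau\le1-\tau .$$
Hence $\rho\le\rho(0)V$ on $\mathbb Z^2$, with equality at $0$. Since $V$ increases with $\gamma$, the same $\rho$ has this property for every larger scaling factor. Fix any of these factors.

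Let $\eta$ be a polynomial γ-SclSubM of degree at most $d$. Put $p=\eta(l_D,\cdot)$ and $f=p-\beta Pp$. Then $f$ has degree at most $d$, and $f\le0$ on $\mathbb Z^2\setminus\{0\}$ by Lem. 2.4. Because $|X_k|\le k$ and $p$ grows polynomially, the following series converge absolutely, and the first one telescopes:
$$p(0)=\sum_{k\ge0}\beta^kP^kf(0)=\sum_xG(x)f(x).$$
We have $\rho(0)Vf\le\rho f$ at every lattice point, and $\sum_x\rho(x)f(x)=0$. Therefore $p(0)\le0$. Finally,
$$\beta Pp(0)=p(0)-f(0)=(G_0-1)f(0)+\sum_{x\ne0}G(x)f(x).$$
The middle expression is nonpositive if $f(0)\ge0$, and the last one is nonpositive if $f(0)<0$. Lem. 2.4 completes the proof. ∎

**Theorem 4.2 (threshold).** Let $\kappa=\pi^2/\sqrt8$, and recall that $s=\sqrt{3\ln(1/\gamma)}$.

1. (Lower bound) Let $c<\kappa$. For all sufficiently small $s$, every polynomial γ-SclSubM for $\Gamma_{\rm rw}$ of degree at most $e^{c/s}$ has value at most $0$, whatever its invariant.
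2. (Upper bound) For $s,\delta\in(0,\frac12]$, the lattice invariant supports a polynomial γ-SclSubM for $\Gamma_{\rm rw}$ of value at least $v_\gamma-\delta$ and degree
$$O\bigl(e^{\kappa/s}\,(1/s+\ln(1/\delta))\bigr).$$
The same holds for the trivial invariant with $4\kappa$ in place of $\kappa$.

*Proof.* (1) Choose $\alpha\in(0,\frac12]$ so small that
$$c<\frac{\pi(\pi\sqrt2-\alpha)}{4(1+\alpha)}.$$
Take $r=\alpha$, $\sigma^2=G_0^{-1/2}$ and $d=\lfloor e^{c/s}\rfloor$, and let $s\to0$. By (2), $G_0=\Theta(\ln(1/s))$, so $a/\sigma\to0$. Thus, for some $c'>0$,
$$\tau=O\bigl(e^{-\alpha^2\sqrt{G_0}/2}+e^{-c'/s}\bigr)=o(G_0^{-2}).$$
The first term of (3) is $1-(\frac12+o(1))G_0^{-1/2}$, and the second is $o(G_0^{-1})$. So Prop. 4.1 applies for small $s$.

(2) We use Prop. 3.3 with a single location, $\mathbb X=P$, and $S'=\{x\in S:|x|_1\ge1\}$.

For $S=\mathbb Z^2$ take $h=V$ and $\Xi=[-\pi,\pi]^2$. Fourier inversion represents $V$ with $w(\xi)=\sum_zV(z)e^{-i\xi\cdot z}$. We have $|w|\le\sum_zG(z)=1/(1-\beta)$, which we take as $A$.

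Put $a=2s/(1+s)$ and $\nu=\pi\sqrt2/a$. For $\xi\in\Xi$, the vector $y=\xi/\nu$ has $|y|\le a$. Comparing Taylor series,
$$\tfrac12(\cosh y_1+\cosh y_2)\le\tfrac12(1+\cosh a)=\cosh^2(a/2)\le e^{a^2/4}=:\lambda .$$
By Lem. 3.2, $PW_D\le\lambda W_D$ on all of $\mathbb R^2$. For $s\le\frac12$ we have
$$\beta\lambda=e^{-s^2+s^2/(1+s)^2}\le e^{-s^3},\qquad\lambda\le2,\qquad\Lambda=e^{\kappa}e^{\kappa/s}.$$
Prop. 3.3, with accuracy $\delta/2$, gives a polynomial $p\le h\le1$ of the stated degree with $p\le\beta Pp$ on $S'$. It satisfies $Pp(0)\ge PV(0)-\lambda\delta/2\ge PV(0)-\delta$. Now apply Lem. 2.4.

For $S=\mathbb R^2$ we interpolate $V$. Let
$$\psi(x)=(1-4|x|^2)\prod_{j=1,2}\Bigl(\frac{\sin\pi x_j}{\pi x_j}\Bigr)^4,\qquad h(x)=\sum_{z\in\mathbb Z^2}V(z)\,\psi(x-z).$$
Then $h=V$ on $\mathbb Z^2$. We have $\psi\le1$ everywhere and $\psi\le0$ for $|x|\ge\frac12$. So at most one term of the sum is positive, and $h\le1$. Also $h-\beta Ph=\psi/G_0\le0$ on $S'$.

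The function $\psi$ is integrable, and its Fourier transform is supported in $\Xi=[-4\pi,4\pi]^2$. Hence $h$ has the required representation with $A=O(1/(1-\beta))$. The previous argument applies with $\nu=4\pi\sqrt2/a$. ∎

Our main result follows.

**Theorem 4.3 (the degree for the planar walk).** Let $d(\varepsilon)$ be the least degree of a polynomial γ-SclSubM for $\Gamma_{\rm rw}$ of value at least $1-\varepsilon$, over all $\gamma\in(0,1)$ and all invariants.

1. As $\varepsilon\to0$, $\ \ln d(\varepsilon)=\bigl(\frac{\pi^2}8+o(1)\bigr)e^{\pi/(2\varepsilon)}$.
2. Allowing only the trivial invariant increases $\ln d(\varepsilon)$ by a factor of at most $4+o(1)$.
3. $d(0.1)>e^{10^6}>10^{400000}$.

*Proof.* The function $v_\gamma=\gamma^2\,\mathbb E_u[\gamma^{3T}]$, where $u\in U$, is continuous and strictly increasing in $\gamma$. By Lem. 2.4 and (2),
$$\frac1{1-v_\gamma}=G_0+O(s^2G_0^2)=\frac1\pi\ln\frac8{s^2}+o(1).$$
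So $v_\gamma=1-\varepsilon$ holds at a unique $s=s_\varepsilon$, and $s_\varepsilon=(\sqrt8+o(1))\,e^{-\pi/(2\varepsilon)}$. In particular,
$$\kappa/s_\varepsilon=\bigl(\tfrac{\pi^2}8+o(1)\bigr)e^{\pi/(2\varepsilon)}.$$

A γ-SclSubM of value at least $1-\varepsilon$ must have $s\le s_\varepsilon$. Let $0<c<\kappa$. For small $\varepsilon$, Thm. 4.2(1) shows that its degree exceeds $e^{c/s}\ge e^{c/s_\varepsilon}$.

Conversely, apply Thm. 4.2(2) with $\delta=\varepsilon^3$ and $s=s_{\varepsilon-\varepsilon^3}=(1+o(1))s_\varepsilon$. This proves 1 and 2.

For 3, first let $s=10^{-6}$. By (2), $9.4<G_0<9.5$, and so $v_\gamma<0.9$. A value of $0.9$ therefore needs a larger scaling factor. In Prop. 4.1 take
$$\alpha=\tfrac12,\qquad a=3\cdot10^{-6},\qquad\sigma=\tfrac12,\qquad r=\tfrac52,\qquad d=\lfloor e^{10^6}\rfloor .$$
Then $2e^{-r^2/(2\sigma^2)}=2e^{-12.5}<8\cdot10^{-6}$ and $\pi(\pi\sqrt2-r)/(2a)>1.01\cdot10^6$. Hence $\tau<10^{-5}$. The left-hand side of (3) is less than $0.988+381\cdot10^{-5}<1$, so Prop. 4.1 applies. ∎

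**Remark 4.4.** The optimal value $v_\gamma$ increases with $\gamma$, and [19] accordingly recommends a large $\gamma$ for synthesis. On $\Gamma_{\rm rw}$ this monotonicity fails at every fixed degree that can certify a positive bound at all. By Thm. 4.2, the best value at that degree returns to $0$ before $\gamma$ reaches $1$.

## 5 Polynomial γ-SclSubMs for Counter Programs

The planar walk travels a distance of order $\sqrt k$ in $k$ steps. A general counter program can travel distance $k$, and this changes the exponent from order $1/\sqrt{1-\gamma}$ to order $1/(1-\gamma)$.

**Theorem 5.1.** Write $g=\ln(1/\gamma)$.

1. (Upper bound) Let $g\le1$ and $\delta\in(0,\frac12]$. Suppose that a counter program with $n\ge1$ variables has an upper (lower) γ-SclSubM of value $v$. Then its lattice invariant supports a polynomial upper (lower) γ-SclSubM of value at least $v-\delta$ and degree
$$O\bigl(n\,e^{\pi^2/(2g)}\,(1/g+\ln(1/\delta))\bigr).$$
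The implied constant is absolute.
2. (Lower bound) For every $c<\pi^2/2$ there is a one-variable counter program without nondeterminism, with reachability probability $p_*>0$, that has the following properties. For every $\gamma$ it has a γ-SclSubM of value $\gamma p_*$. For all sufficiently small $g$, every polynomial γ-SclSubM of degree at most $e^{c/g}$ has value at most $0$, whatever its invariant.

*Proof.* (1) Let $\mathbb X$ be the relevant nexttime operation, $S=L\times\mathbb Z^n$ and $S'=S\setminus C$. Take the positive part of the given γ-SclSubM, extend it by $0$ outside its invariant, and restrict it to $S$. The result $h_0$ is a γ-SclSubM with values in $[0,1]$.

Put $R=\lceil\ln(2/\delta)/g\rceil$ and
$$h(l,x)=\max\bigl\{0,\ h_0(l,x)-\gamma^{R-|x|_1}\bigr\}.$$
One step multiplies $\gamma^{R-|x|_1}$ by at most $1/\gamma$. Hence $h$ is again a γ-SclSubM, and its value is at least $v-\delta/2$. It vanishes for $|x|_1\ge R$. Fourier inversion therefore represents it as in Prop. 3.3, with $\Xi=[-\pi,\pi]^n$ and $A=(2R)^n$.

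Let $\nu=\pi(1+g)/g$. One step changes $\xi\cdot x/\nu$ by at most $g/(1+g)$. By Lem. 3.2, it multiplies $W_D$ by at most $\lambda=e^{g/(1+g)}$, whichever successor is taken. This gives the third hypothesis of Prop. 3.3 for both nexttime operations. Moreover,
$$\gamma\lambda=e^{-g^2/(1+g)},\qquad\Lambda=e^{\pi^2/2}e^{\pi^2/(2g)}.$$
Apply Prop. 3.3 with $\beta=\gamma$ and accuracy $\delta/2$.

(2) Choose an odd $k$ and $\alpha\in(0,1)$ such that
$$c<\frac{\pi(\pi-\alpha)}{2(1+\alpha)}\cdot\frac k{k+1}.$$
The program has a loop head $l_0$, and its target is $\{(l_0,x):|x|<1\}$. From $l_0$ it performs $k$ increments if $x\ge1$, or $k$ decrements if $x\le-1$, and then returns to $l_0$. Otherwise it stays at $l_0$.

Let $p_*=1/(4k+1)$ and $J=\{\pm1,\dots,\pm k\}$. The initial location moves directly to $l_0$ with probability $p_*$. For each $j\in J$, with probability $2p_*$, it moves to $l_0$ through $|j|$ assignments that set $x$ to $j$.

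The reachability probability is $p_*$. The function equal to $1$ at $(l_0,0)$, to $\gamma p_*$ at the initial configuration, and to $0$ elsewhere is a γ-SclSubM. Every invariant contains $\{l_0\}\times\mathbb Z$.

Now let $\eta$ be a polynomial γ-SclSubM of degree at most $d=\lfloor e^{c/g}\rfloor$, and let $p=\eta(l_0,\cdot)$. Then
$$p(x)\le\gamma^{k+1}p(x+k\operatorname{sgn}x)\qquad(x\in\mathbb Z\setminus\{0\}).$$
Put $b=g(k+1)/k$ and $q(x)=-e^{-b|x|}p(x)$. The progressions $j,\ j+k\operatorname{sgn}j,\ j+2k\operatorname{sgn}j,\dots$ for $j\in J$ partition $\mathbb Z\setminus\{0\}$. Along each of them $q$ is nonincreasing and tends to $0$. In particular $q\ge0$ and $p\le0$ on $\mathbb Z\setminus\{0\}$.

Apply Prop. 3.1 with $n=1$, $a=(1+\alpha)b$, $\sigma^2=b$ and $r=\alpha$. By the choice of $k$ and $\alpha$, we have $\tau=o(b)$ as $g\to0$. Furthermore,
$$\bigl|\rho(x)e^{b|x|}-(-1)^xe^{b(|x|-x^2/2)}\bigr|\le\tau e^{-\alpha b|x|}.$$
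Along each progression the main terms alternate in sign, because $k$ is odd, and they decrease in modulus. So all partial sums of $\rho(x)e^{b|x|}$ along a progression have modulus at most $e^{b/2}+\tau/(\alpha b)=1+o(1)$.

Since $\rho$ annihilates $p$, summation by parts gives
$$\rho(0)p(0)=\sum_{x\ne0}\rho(x)e^{b|x|}q(x)\le(1+o(1))\sum_{j\in J}q(j)\le(1+o(1))\sum_{j\in J}|p(j)| .$$
Here $\rho(0)=1+o(1)$, and the error terms do not depend on $p$. The value of $\eta$ is at most
$$\gamma p_*\Bigl(p(0)-2\sum_{j\in J}\gamma^{|j|}|p(j)|\Bigr),$$
which is nonpositive for small $g$. ∎

## 6 Truncated Certificates

Thm. 4.3 exploits the fact that one polynomial must satisfy the submartingale inequality on the whole lattice. Guard strengthening [5] avoids this by counting every run that leaves a chosen region as a failure. We now measure the gain for the planar walk.

**Definition 6.1 (truncated certificate).** A *truncated certificate of degree at most $d$* is a function $h\colon\mathbb Z^2\to[0,1]$ such that:

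- $h(x)\to0$ as $|x|\to\infty$;
- $h\le Ph$ on $\mathbb Z^2\setminus\{0\}$;
- on $\{h>0\}$, $h$ agrees with a polynomial of degree at most $d$.

Its *value* is $Ph(0)$.

The value bounds the return probability from below, since the walk leaves every finite set almost surely.

This definition covers strengthening the guard to any finite set $S\ni0$, with or without scaling. Suppose that a polynomial $p$ satisfies $p\le1$ on $S$ and $p\le0$ on the outer boundary of $S$, and that $p\le\beta Pp$ on $S\setminus\{0\}$ for some $\beta\in(0,1]$. Then $\mathbf 1_S\max\{p,0\}$ is a truncated certificate of value at least $Pp(0)$.

**Theorem 6.2.** Let $d_{\rm tr}(\varepsilon)$ be the least degree of a truncated certificate of value at least $1-\varepsilon$. As $\varepsilon\to0$,
$$\bigl(\tfrac\pi8-o(1)\bigr)/\varepsilon\;\le\;\ln d_{\rm tr}(\varepsilon)\;\le\;\tfrac{\pi}{2\varepsilon}+O(1).$$

*Proof.* We use three known facts. For the first two see [11,18], and for the third see [16].

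- The walk from $0$ leaves $\{|x|<R\}$ before returning to $0$ with probability $1/(\frac2\pi\ln R+O(1))$.
- It visits a given $x\ne0$ before returning to $0$ with probability $1/(\frac4\pi\ln|x|+O(1))$.
- If a real univariate polynomial takes values in $[0,1]$ at $0,1,\dots,R$, and its derivative has modulus at least $c$ somewhere in $[0,R]$, then its degree is at least $\sqrt{cR/(1+c)}$.

For the upper bound, let $h(x)$ be the probability of hitting $0$ from $x$ before leaving $\{|x|<R\}$. By the first fact, its value is at least $1-\varepsilon$ for an integer $R=O(e^{\pi/(2\varepsilon)})$. Interpolation on $\{-R,\dots,R\}^2$ gives degree at most $4R$.

For the lower bound, let $h$ have value at least $1-\varepsilon$, and let $p$ be its polynomial. The maximum of $h$ is positive and is attained. Every neighbour of a nonzero maximizer is a maximizer, so $0$ is one. After dividing by $h(0)$ we may assume $h(0)=1$.

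Put $\varepsilon'=1-Ph(0)\le\varepsilon$. We have $\varepsilon'>0$, since otherwise every point would be a maximizer.

Suppose that $h(x)=0$. By optional stopping, the walk from $0$ visits $x$ before returning with probability at most $\varepsilon'$. By the second fact, $h$ is therefore positive on $\{|x|\le R\}$ for an integer $R=\Omega(e^{\pi/(4\varepsilon')})$.

Choose $u\in U$ with $h(u)\le1-\varepsilon'$. By the mean value theorem, the third fact applies to $t\mapsto p(tu)$ with $c=\varepsilon'$. Hence
$$\ln\deg p\ge\frac{\pi}{8\varepsilon'}-O\bigl(\ln(1/\varepsilon')\bigr)\ge\bigl(\tfrac\pi8-o(1)\bigr)/\varepsilon .\qquad∎$$

## 7 Related Work

Scaled submartingales originate in the categorical work of Urabe, Hara and Hasuo [20]. Takisaka et al. [19] extended them to programs with nondeterminism and to template-based synthesis. Kura, Unno and Tsukada [10] treat scaling and guard strengthening [5] as instances of one underapproximation scheme, and prove approximate completeness for unrestricted functions. Thms. 4.3 and 6.2 separate these two instances by an exponential when certificates are polynomial.

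The closest positive result for polynomials that we know is due to Xue [21], following Xue and Ong [22]. It establishes completeness of polynomial and sum-of-squares certificates for a discounted reach-avoid condition. It assumes a bounded domain and uniformly absolutely continuous transition kernels, and rests on density of polynomials on compact sets. Our upper bounds concern discrete noise on unbounded domains and give explicit degrees.

On the negative side, Kordabad et al. [9] give a polynomial system with no polynomial drift function, and a one-dimensional walk with no quadratic one. Those are nonexistence results for a rule for almost-sure reachability. We know of no earlier lower bound on the degree of scaled submartingales in terms of the accuracy or the scaling factor.

Polynomial approximation under the weight $e^{-|x|}$ is known to converge at a logarithmic rate. This is due to Freud, Giroux and Rahman [6] and to Lubinsky [12], and was refined by Bizeul and Klartag [1]; see also Koehler and Wu [8]. That phenomenon underlies the outer exponential in Thm. 4.3. The generating function in §A.3, and the conformal map between disc and strip in §A.2–A.3, come from the theory of Meixner–Pollaczek polynomials as used in [1]. Approximation rates alone do not give our lower bounds, because a certificate satisfies only one-sided inequalities, only at lattice points, and need not be close to a prescribed function.

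Witnesses with vanishing moments are the usual dual objects in polynomial approximation; see e.g. [7]. Restoring a Bellman inequality by subtracting a multiple of a Lyapunov function, as in Prop. 3.3, follows de Farias and Van Roy [4]. The function $\psi$ in Thm. 4.2 is a simple band-limited minorant in the style of Beurling and Selberg.

## 8 Conclusions and Future Work

On the planar random walk, polynomial γ-SclSubMs approach the true probability, but their best error at degree $d$ is $(\frac\pi2+o(1))/\ln\ln d$. One logarithm comes from the slow recurrence of the walk, which forces $\gamma$ close to $1$. The other comes from the exponential weight that scaling places on the state space. Truncation removes the second and cannot remove the first.

Three questions remain open here. The first is how the degree trades against the number of pieces in a piecewise polynomial template. The second is whether sum-of-squares proofs of comparable degree exist for our upper bounds. The third is to find the exact constants in Thm. 6.2 and for the trivial invariant in Thm. 4.3.

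## A Proofs Deferred from §2–3

### A.1 Proof of Lemma 2.5

In the coordinates $y_1=x_1+x_2$ and $y_2=x_1-x_2$, the walk is a pair of independent $\pm1$ walks. We have $y_1^2+y_2^2=2|x|^2$.

For $k\equiv y\pmod2$ and $|y|<k$, the entropy bound for binomial coefficients [13, Ch. 10, Lem. 7] gives
$$2^{-k}\binom{k}{(k+y)/2}\ge\frac{e^{-k\Phi(y/k)}}{\sqrt{2k}},\qquad\Phi(t)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}\le\frac{t^2}2+\frac{t^4}4 .$$

Consider the integers $k\equiv y_1\pmod 2$ in the interval $(|x|/s,\ |x|/s+2/s^2]$. Since $s\le\frac12$, there are at least $\lfloor1/s^2\rfloor\ge3/(4s^2)$ of them. For each of them $(y_i/k)^2\le2s^2<1$, and so
$$k\Phi(y_1/k)+k\Phi(y_2/k)\le(1+s^2)|x|^2/k\le(1+s^2)s|x| .$$
Also $\beta^k\ge e^{-s|x|-2}$ and $1/(2k)\ge s^2/(2(2+s|x|))$. Summing over these $k$,
$$G(x)\ge\frac{3}{8e^2}\cdot\frac{e^{-(2+s^2)s|x|}}{2+s|x|}.$$
The claim follows from $3/(8e^2)>1/20$, from $s^2\le\alpha$, and from $2+t\le e^{\alpha t}/\alpha$ for $t\ge0$. ∎

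### A.2 Proof of Proposition 3.1

Let $\theta^*=(\pi,\dots,\pi)$. For $k\in\mathbb Z^n$ write $\theta^*-2\pi k=R_k\omega_k$, with $R_k>0$ and $|\omega_k|=1$. On the tube $\{\theta\in\mathbb C^n:|\operatorname{Im}\theta|<a\}$ define
$$z_k(\theta)=\frac{\pi}{4a}\,\omega_k\cdot(\theta-2\pi k),\qquad B(\theta)=\prod_{k\in\mathbb Z^n}\tanh^{d+1}z_k(\theta).$$

*Bounds on $B$.* In the tube, $|\operatorname{Im}z_k|<\pi/4$, so $\operatorname{Re}e^{2z_k}>0$. Hence
$$|\tanh z_k|\le1,\qquad|1-\tanh z_k|=\frac2{|e^{2z_k}+1|}\le2e^{-2\operatorname{Re}z_k}\le2e^{-\pi(R_k-|\operatorname{Re}\theta-\theta^*|)/(2a)} .$$
We have $R_k\ge\frac{\pi}{\sqrt n}\sum_j|2k_j-1|$. Since $a\le1$ and $n\le2$,
$$\sum_ke^{-\pi R_k/(2a)}\le\Bigl(\frac{2e^{-\pi^2/(2a\sqrt n)}}{1-e^{-\pi^2/(a\sqrt n)}}\Bigr)^n\le5e^{-\pi^2\sqrt n/(2a)} .$$
So the product converges locally uniformly. The function $B$ is holomorphic, satisfies $|B|\le1$, and vanishes to order at least $d+1$ at each point $2\pi k$.

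For numbers $t_i$ in the closed unit disc, $|1-\prod t_i|\le\sum|1-t_i|$. Therefore
$$|1-B(\theta)|\le10(d+1)\,e^{-\pi(\pi\sqrt n-r)/(2a)}\qquad\text{if }|\operatorname{Re}\theta-\theta^*|\le r.\tag{4}$$

*Definition of $\rho$.* Let $\varphi(\theta)=(2\pi\sigma^2)^{-n/2}e^{-\theta\cdot\theta/(2\sigma^2)}$ and $F(\theta)=B(\theta)\varphi(\theta-\theta^*)$. Put
$$\check F(x)=\int_{\mathbb R^n}F(\theta)e^{i\theta\cdot x}\,d\theta,\qquad\rho=\operatorname{Re}\check F\big|_{\mathbb Z^n}.$$

*Moments.* By Cauchy's estimates, every derivative of $B$ is bounded on $\mathbb R^n$. So $F$ is a Schwartz function. For each multi-index $m$ of order at most $d$, Poisson summation gives
$$\sum_{x\in\mathbb Z^n}x^m\check F(x)=(2\pi)^n\sum_{k\in\mathbb Z^n}\bigl((i\partial)^mF\bigr)(2\pi k)=0 .$$
Taking real parts shows that $\rho$ annihilates all polynomials of degree at most $d$.

*Size.* For $x\in\mathbb Z^n$,
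$$\check F(x)-(-1)^{|x|_1}e^{-\sigma^2|x|^2/2}=\int_{\mathbb R^n}(B(\theta)-1)\,\varphi(\theta-\theta^*)\,e^{i\theta\cdot x}\,d\theta .$$
Let $0<a'<a$, and choose $y\in\mathbb R^n$ with $|y|=a'$ and $y\cdot x=a'|x|$. The integrand is holomorphic in the tube and has Gaussian decay, so we may shift the contour to $\mathbb R^n+iy$. There,
$$|e^{i\theta\cdot x}|=e^{-a'|x|},\qquad|\varphi(\theta-\theta^*)|\le e^{a^2/(2\sigma^2)}\varphi(\operatorname{Re}\theta-\theta^*).$$
Use (4) where $|\operatorname{Re}\theta-\theta^*|\le r$, and $|B-1|\le2$ elsewhere. For $n\le2$, the density $\varphi$ has mass at most $e^{-r^2/(2\sigma^2)}$ outside the ball of radius $r$. The integral therefore has modulus at most $\tau e^{-a'|x|}$. Let $a'\to a$. ∎

### A.3 Proof of Lemma 3.2

(1) The functions $H_D\pm H_D'$ are the Taylor polynomials of $e^{\pm t}$ of even degree $D$, so they are positive on $\mathbb R$. Hence $|(\ln H_D)'|\le1$, which gives the first inequality. The second follows from
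$$\tfrac12\bigl(H_D(t+y)+H_D(t-y)\bigr)=\sum_{j=0}^{D/2}\frac{y^{2j}}{(2j)!}H_{D-2j}(t)$$
and $H_{D-2j}\le H_D$.

(2) For $|z|<1$ expand
$$\exp\Bigl(\frac{4it}{\pi}\operatorname{artanh}z\Bigr)=\sum_{j\ge0}M_j(t)z^j .$$
Each $M_j$ is a polynomial of degree at most $j$. At $z_0=\tanh(\pi\nu/4)$ the left-hand side equals $e^{i\nu t}$, and $1-z_0=2/(\Lambda+1)\ge1/\Lambda$. Put $Q(t)=\sum_{j\le N}M_j(t)z_0^j$ and $D=500N$.

First let $|t|\le D/2$. Since $|\operatorname{Im}\operatorname{artanh}z|<\pi/4$ on the unit disc, Cauchy's estimates give $|M_j(t)|\le e^{|t|}$. Hence
$$|e^{i\nu t}-Q(t)|\le\frac{z_0^{N+1}}{1-z_0}\,e^{|t|}\le\Lambda e^{-N/\Lambda}e^{|t|}.$$
Moreover,
$$\cosh t-H_D(t)\le2^{-D}e^{2|t|}\le(\sqrt e/2)^De^{|t|}\le e^{|t|}/4 .$$
So $e^{|t|}\le4H_D(t)$, which proves the claim in this range.

Now let $|t|>D/2=250N$. On the circle $|z|=N/|t|$ we have $|\operatorname{artanh}z|\le\frac\pi2|z|$, so the generating function has modulus at most $e^{2N}$. Thus $|M_j(t)|\le(e^2|t|/N)^N$ for $j\le N$, and
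$$|e^{i\nu t}-Q(t)|\le(N+2)(e^2|t|/N)^N\le(e^3|t|/N)^N .$$
On the other hand, $H_D(t)\ge t^{2N}/(2N)!\ge(|t|/(2N))^{2N}$. The ratio of the error to $H_D(t)$ is therefore at most $(4e^3N/|t|)^N\le e^{-N}\le4\Lambda e^{-N/\Lambda}$. ∎
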